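# Testing the Greedy Algorithm for Weighted Change-Making in a Fixed Number of Currencies

Claude

*Autonomous unpublished manuscript*

## Abstract

In weighted change-making with $d$ currencies, a coin is a vector of $d$ non-negative integers carrying an arbitrary positive profit. We want the most profitable collection of coins that fits within a given amount. This is the integer packing problem with $d$ constraints. A list of $n$ coins is *canonical* if the greedy algorithm is optimal for every amount. Pearson [P] gave a polynomial-time test of this property for ordinary coins in one currency.

We determine the complexity of the test for every fixed $d$. If all entries of the coins are positive, it takes polynomial time for $d=2$, and $n^{\log_2 n+O(1)}$ arithmetic operations for each fixed $d\ge3$. Under the Exponential Time Hypothesis, a logarithmic exponent is necessary even for $d=3$. If zero entries are allowed, the problem is coNP-complete already for $d=2$. The algorithms and lower bounds extend to deciding whether *some* ordering of the coins is canonical.

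## 1 Introduction

Suppose a debt is owed in several currencies at once. Each currency has a unit coin, and there are also basket coins, each worth a fixed amount of every currency. A cashier repeatedly takes the first basket coin on a list that still fits, and pays what remains in unit coins. This need not use the fewest coins. With baskets $(2,1)$ and $(1,2)$, in that order, the cashier pays $(2,4)$ with four coins when two would do. Reversing the list only moves the failure to $(4,2)$.

The number of coins saved by using a basket may be regarded as its profit. If we allow arbitrary profits, we obtain the multidimensional knapsack problem
$$\max\{p\cdot x : Cx\le b,\ x\ge 0 \text{ integral}\}.$$
We ask how hard it is to decide, from $C$ and $p$, whether the greedy algorithm solves this problem for every $b$.

**Definition 1** A *coin system* is a $d\times n$ matrix $C=(c_{ri})$ of non-negative integers with nonzero columns $c_1,\dots,c_n$, together with positive integer *profits* $p_1,\dots,p_n$. It is *positive* if $C$ has no zero entry. An *amount* is a non-negative integer $d$-vector $b$. A *packing* of $b$ is a non-negative integer $n$-vector $x$ with $Cx\le b$. The largest profit $p\cdot x$ of a packing of $b$ is denoted by $f(b)$.

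Inequalities between vectors are componentwise, $\vee$ is the componentwise maximum, and $e_i$ is a unit vector. We also view a packing as a list of coins, sorted by index.

**Definition 2** Coin $i$ *fits* $b$ if $c_i\le b$. Let $\varphi(b)$ be the first coin that fits $b$, or $n+1$ if none does. The *greedy packing* $G(b)$ is obtained by repeatedly taking the first coin that fits the remaining amount. Its profit is $g(b)$. The lexicographically greatest optimal packing is $M(b)$.

Since $G(b)$ is the lexicographically greatest of all packings, $g(b)=f(b)$ exactly when $G(b)=M(b)$.

**Definition 3** An amount $b$ is *good* if $g(b)=f(b)$, and is a *counterexample* otherwise. A system is *canonical* if it has no counterexample. It is *orderable* if some permutation of its coins makes it canonical.

For one currency the question has a long history. Chang and Gill [CG] and Kozen and Zaks [KZ] bounded the smallest counterexample, which gives pseudo-polynomial tests. Magazine, Nemhauser and Trotter [MNT] gave recursive conditions for weighted coins. Pearson [P] showed that the optimal representation of the smallest counterexample is a truncated greedy representation plus one coin, and so obtained an $O(n^3)$ test. Later work has described canonical systems with few coins explicitly [AA, SM].

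With several constraints, the known results concern special classes. These include Hoffman's Monge sequences for transportation problems [H], which can be found in polynomial time [ACHS], and the greedy 0–1 matrices of [HKS]. Vizvári [V] extended some theorems of [MNT] to a class of integer programs. We know of no earlier result on the complexity of the general recognition problem, even for $d=2$.

The answer depends on where the zeros are. A *pattern* is a nonempty family $\mathcal S$ of nonempty subsets of $\{1,\dots,d\}$. A system *has pattern* $\mathcal S$ if the support of each coin belongs to $\mathcal S$.

**Theorem 1** *Fix $d$ and a pattern $\mathcal S$, and consider systems with this pattern and arbitrary positive integer profits.*

*(a) If the sets in $\mathcal S$ are pairwise disjoint and have at most two elements each, canonicity can be decided with $O(n^6)$ arithmetic operations, and orderability with $O(n^8)$.*

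*(b) If they are pairwise disjoint and one has at least three elements, both properties can be decided with $n^{\log_2 n+O(1)}$ operations. Under the Exponential Time Hypothesis, neither can be decided in time $L^{o(\log L)}$, where $L$ is the length of the input.*

*(c) If two different sets in $\mathcal S$ intersect, deciding canonicity is coNP-complete and deciding orderability is coNP-hard.*

The algorithms use numbers of polynomial length, and find a canonical ordering when one exists. They apply in particular to minimizing the number of coins. The lower bounds use the freedom to choose the profits.

Thus, for positive systems with three constraints, the problem is neither polynomial nor coNP-hard, assuming the Exponential Time Hypothesis. The reason is that a version of Pearson's description survives in every dimension. His one extra coin must be joined by a tail of coins, and a counting argument shows that the tail needs only about $\log_2 n$ denominations.

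## 2 A quasi-polynomial-time algorithm

We begin with facts that hold for all systems. The first is part of Lemma 1 of [P], with the same proof.

**Lemma 1** *If $0\le z\le M(b)$, then $M(Cz)=z$ and $M(b-Cz)=M(b)-z$.*

*Proof.* Rank packings by profit, breaking ties lexicographically. This ranking is invariant under addition. A better packing of $Cz$, or of $b-Cz$, could be substituted into $M(b)$ to give a better packing of $b$. □

Call coin $i$ *safe* at $b$ if some optimal packing of $b$ contains it. Equivalently, $i$ fits and $f(b)=p_i+f(b-c_i)$. Call $b$ a *mistake* if some coin fits $b$ and $\varphi(b)$ is not safe there. A mistake is a counterexample, and the greedy run on any counterexample passes through a mistake. So a system is canonical exactly when it has no mistake.

Now take a system that is not canonical. Its *critical coin* $k$ is the largest value of $\varphi$ on a counterexample. Let $w$ be a componentwise minimal counterexample with $\varphi(w)=k$, and let $x=M(w)$. Lowering an amount cannot lower $\varphi$, so every amount $b\le w$ other than $w$ is good. By Lemma 1, every proper subvector $y$ of $x$ satisfies $G(Cy)=y$. In particular, if $y\ne0$, then $\varphi(Cy)$ is the first coin of $y$.

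**Lemma 2** *Coin $k$ is not safe at $w$, and $w=Cx\vee c_k$. For each coin $i$ of $x$, coin $k$ does not fit $w-c_i$. All entries of $w$ are at most $\Omega=2d\Delta^2$, where $\Delta$ is the largest entry of $C$.*

*Proof.* We have $f(w)>g(w)=p_k+f(w-c_k)$, so $k$ is not safe and $x_k=0$. The amount $w'=Cx\vee c_k\le w$ has $M(w')=x$ and $\varphi(w')=k$. It is therefore a counterexample, and $w'=w$.

If $k$ fitted $w-c_i$, it would occur in $G(w-c_i)=M(w-c_i)=x-e_i$, which it does not. So each coin $i$ of $x$ has a row $r$ with $w_r-c_{ri}<c_{rk}\le w_r$. In this row $c_{ri}\ge1$ and $w_r<2\Delta$. Each row thus accounts for fewer than $2\Delta$ coins of $x$, which gives the bound. □

It follows that canonicity is in coNP, even when $d$ is part of the input.

For the rest of this section the system is positive. The greedy algorithm then stops as soon as one row is used up. This lets us replace a whole packing by a single coin.

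**Lemma 3** *Suppose $l<\varphi(Cz)$ and every amount $b\le Cz\vee c_l$ is good. Then some coin $m\le l$ fits $Cz\vee c_l$ and has $p_m\ge p\cdot z$. In particular, if $\varphi(Cz\vee c_l)=l$, then $p_l\ge p\cdot z$.*

*Proof.* Walk from $Cz$ up to $Cz\vee c_l$ in unit steps, and stop at the first point $b$ with $\varphi(b)\le l$. The coin $m=\varphi(b)$ did not fit the previous point, so it uses up the row just increased. Hence $p_m=g(b)=f(b)\ge p\cdot z$. □

Suppose $e_i+z$ is a proper subvector of $x$, and all coins of $z$ come after $i$. Then $\varphi(Cz)>i=\varphi(c_i+Cz)$, so Lemma 3 gives
$$p_i\ge p\cdot z. \tag{1}$$

Next we enclose $w$ in one of a small number of boxes. For each $i<k$, choose a row in which $c_i$ exceeds $w$. Let $u_r$ be the least $c_{ri}-1$ among the coins that chose row $r$, or $\Omega$ if none did. Then $w\le u$ and $\varphi(u)=k$. There are at most $(n+1)^d$ possibilities for $u$.

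Let $v^r$ be $u$ with its $r$th entry lowered to $c_{rk}-1$. Since $\varphi(v^r)>k$, every amount $b\le v^r$ is good. Also, every amount $b\le u$ that $k$ does not fit lies below some $v^r$.

If $g(v^r)>p_k$ for some $r$, a counterexample is at hand. Take $z=G(v^r)$ and $b=Cz\vee c_k$. Then $\varphi(b)=k$ and $b_r=c_{rk}$, so $g(b)=p_k<p\cdot z$. We may therefore assume that
$$f(v^r)\le p_k\quad\text{for all } r. \tag{2}$$
Since $p\cdot x>g(w)\ge p_k$, coin $k$ must now fit $Cx$, so $w=Cx$. By Lemma 2, each proper subvector $y$ of $x$ is a packing of some $v^r$, and so
$$p\cdot y\le p_k<p\cdot x. \tag{3}$$

Let $j$ be the last coin of $x$. Fix $r$ so that $x-e_j$ is a packing of $v=v^r$. For a vector $Y$, let $\nu(Y)=\prod_i(Y_i+1)$ be its number of subvectors.

**Theorem 2** *In a positive system satisfying (2), we can write $x=X+Y+e_j$, where $\nu(Y)\le 2n$ and $X$ is obtained from $G(v-CY)$ by setting all entries after some position $i\ge0$ to zero.*

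*Proof.* If $\nu(x-e_j)\le2n$, take $Y=x-e_j$ and $i=0$. Otherwise, let $Y$ be the shortest final segment of the list $x-e_j$ with $\nu(Y)>n$. Adding one coin at most doubles $\nu$, so $\nu(Y)\le2n$. Both $Y$ and $X=x-e_j-Y$ are nonzero.

First we show that the profits of distinct subvectors $Z,Z'$ of $Y$ differ by at least $p_j$. Say they first differ at position $h$, with $Z_h>Z'_h$. If $h=j$, the claim is clear. If $h<j$, let $z$ be the part of $Y+e_j$ after position $h$. Since $X\neq 0$, inequality (1) applies to $e_h+z$, and
$$p\cdot Z-p\cdot Z'\ge p_h-(p\cdot z-p_j)\ge p_j .$$

Next we show that $X$ is an initial segment of the list $G(v-CY)$. Suppose not. Write $X=P+T$, where $P$ is the longest common initial segment, so $T\ne0$. Since $T$ is a packing of $v-CY-CP$, the next greedy coin $l=\varphi(v-CY-CP)$ comes strictly before the first coin of $T$.

Let $Z$ be any subvector of $Y$. Then $T+Z$ is a proper subvector of $x$ with the same first coin as $T$, so $l<\varphi(C(T+Z))$. Moreover,
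$$C(T+Z)\vee c_l\le v-CP-C(Y-Z).$$
Lemma 3 supplies a coin $m$ with $p_m\ge p\cdot(T+Z)$ such that $P+(Y-Z)+e_m$ is a packing of $v$. By (2) and (3), this packing has smaller profit than $x=P+T+Y+e_j$. Therefore
$$p\cdot(T+Z)\le p_m<p\cdot(T+Z)+p_j .$$
As $Z$ varies, these intervals are disjoint. Each contains the profit of a coin, and there are more than $n$ of them. This is a contradiction.

Finally, let $i$ be the last coin of $X$. Either $i=j$ or (1) applies to $e_i+e_j$, so $p_i\ge p_j$. If the greedy list continued after $X$ with another copy of $i$, then $X+e_i+Y$ would be a packing of $v$ with profit at least $p\cdot x$. This contradicts (2) and (3). So $X$ is the stated truncation. □

To count the tails $Y$, put $s=\log_2n+2$. Summing over all non-negative integer $n$-vectors gives
$$\sum_Y\nu(Y)^{-s}=\Big(\sum_{m\ge1}m^{-s}\Big)^n\le(1+3\cdot2^{-s})^n<3 .$$
Hence at most $3(2n)^s=12\,n^{\log_2n+3}$ vectors have $\nu(Y)\le2n$. They are closed under taking subvectors, so they can be listed with polynomial overhead.

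The algorithm tries every $u$ with $k=\varphi(u)\le n$, and every $r$. Its candidates $z$ are $G(v^r)$ and all vectors of the form in Theorem 2 with $CY\le v^r$. For each candidate it checks whether
$$g(Cz\vee c_k)<p\cdot z .$$
Any success exhibits a counterexample. If the system is not canonical, some success occurs at an amount whose first fitting coin is the critical coin. So the algorithm also identifies that coin, as the largest value of $\varphi$ among the counterexamples found. It uses $n^{\log_2n+O(d)}$ operations.

## 3 A polynomial-time algorithm for two currencies

For a positive system with $d=2$, the tail need not be guessed. We keep the notation and assumption (2) of Section 2, and let $s$ be the row other than $r$.

All vectors with at most two coins can be tried directly, so suppose $x$ has at least three. Guess its first coin $i$ and its last coin $j$. Set $P=e_i$ and $b=v-c_i$. While some coin fits $b$, let $l=\varphi(b)$ and do the following.

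- If $p\cdot P+p_l+p_j\le p_k$, add $e_l$ to $P$ and subtract $c_l$ from $b$.
- Otherwise, record $P+e_l+e_j$ as a candidate and lower $b_s$ to $c_{sl}-1$.

**Theorem 3** *For a positive system with $d=2$ satisfying (2), this procedure records $x$ when the guesses are correct.*

*Proof.* We show that the following holds until $x$ is recorded: $P$ is a nonempty initial segment of $x-e_j$, the remainder $T=x-e_j-P$ is nonzero, and $CT\le b\le v-CP$. This is true at the start. While it is true, the first coin $t$ of $T$ fits $b$, so the loop continues and $l\le t$.

If $T=e_l$, then $x$ is recorded, by (3). If $l=t$ and $T\ne e_l$, then $P+e_l+e_j$ is a proper subvector of $x$. By (3) the procedure adds $l$ to $P$, as it should.

Suppose $l<t$. Lemma 3 gives $p_l\ge p\cdot T$, so $p\cdot P+p_l+p_j\ge p\cdot x>p_k$, and the procedure lowers $b_s$. Since $P\ne0$, the vector $T+e_j$ is a proper subvector of $x$. Hence $l$ does not fit $C(T+e_j)=w-CP$. Row $r$ is not the obstacle, because
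$$c_{rl}\le(v-CP)_r<(w-CP)_r.$$
So $(CT)_s<c_{sl}$, and lowering $b_s$ preserves $CT\le b$. □

Each recording increases $\varphi(b)$, so a run records at most $n$ candidates. Consecutive copies of one coin can be added at once by division. There are $O(n^4)$ choices of $u,r,i,j$, and a candidate is tested in $O(n)$ operations. The total is $O(n^6)$, and again we learn the critical coin. A system with one row is handled by duplicating the row.

## 4 Finding an ordering

To find a canonical ordering, we use the standard demotion rule for learning decision lists (see [B]). Give every coin rank 1. Sort the coins by rank and test the resulting system. If it is not canonical, increase the rank of its critical coin by one and repeat.

Suppose some ordering is canonical, and let $\pi(i)$ be the position of coin $i$ in it. We claim that $\operatorname{rank}(i)\le\pi(i)$ throughout. The critical coin $k$ is first at $w$ in the current ordering, and is not safe there. Let $i$ be the first coin that fits $w$ in the ordering $\pi$. It is safe, so $i\ne k$, and
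$$\operatorname{rank}(k)\le\operatorname{rank}(i)\le\pi(i)<\pi(k).$$
Thus the increase preserves the claim. Within $n^2$ tests, either we find a canonical ordering, or some rank exceeds $n$ and none exists.

If the sets of a pattern are pairwise disjoint, a system with that pattern splits into independent positive systems. It is canonical, or orderable, exactly when all of them are. This proves the upper bounds in Theorem 1.

## 5 Lower bounds

All our reductions start from the following *selection problem*. We are given $K$ lists of $N\ge2$ positive integers $\sigma_{t,a}$, and a positive target $\tau$. We ask whether some selection $a_1,\dots,a_K$ has $\sum_t\sigma_{t,a_t}=\tau$.

Subset Sum with $K\log_2N$ numbers reduces to this problem. Split the numbers into $K$ equal groups, list one plus each subset sum of each group, and add $K$ to the target. So selection is NP-hard for $N=2$.

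The Exponential Time Hypothesis implies that 3-SAT with $m$ clauses cannot be solved in time $2^{o(m)}$ [IPZ]. The usual reduction to Subset Sum produces $O(m)$ numbers of $O(m)$ bits. Under the hypothesis, then, selection with $N=2^K$ and numbers of $O(K^2)$ bits cannot be solved in time $2^{o(K^2)}$.

In each construction, $\Gamma$ denotes the largest column sum of $C$. Profits are assigned from the last coin backward. A *heavy* coin has profit $\Gamma$ times the largest later profit, or 1 if it is last.

**Lemma 4** *If coin $i$ fits $b$, and some optimal packing of $b$ uses only coins of profit at most $p_i/\Gamma$, then $i$ is safe at $b$. In particular, a heavy coin is safe whenever it is first.*

*Proof.* For each row $r$, delete coins that use row $r$ until there is room for $c_{ri}$. This takes at most $c_{ri}$ deletions, and so at most $\Gamma$ in all. Inserting $i$ makes up the loss. □

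**Lemma 5** *Suppose the same coins fit $b$ and $b^\circ$. If $k$ is the only safe coin at $b^\circ$ and is not safe at $b$, then the system is not orderable.*

*Proof.* Every ordering takes the same coin first at both amounts, so one of them is a mistake. □

Each system below has one *key* coin $k$, and all other coins are safe whenever they are first. Consequently, every amount that $k$ does not fit is good. We will arrange that the key causes a mistake exactly when the selection problem has a solution.

### 5.1 Overlapping supports

**Theorem 4** *If a pattern contains two different sets that intersect, then deciding canonicity or orderability for systems with that pattern is coNP-hard.*

*Proof.* Take $N=2$. Let $W$ exceed the sum of all the $\sigma_{t,a}$. Put $\alpha=WK(K+1)/2+\tau$ and $R=5^{K+1}$. The first four coins are:

| coin | column | profit |
|---|---|---|
| wall | $(\alpha+1,\,1,\,0)$ | heavy |
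| wall | $(1,\,2R,\,0)$ | heavy |
| key $k$ | $(\alpha,\,R,\,0)$ | $p_D+\alpha-1$ |
| $D$ | $(0,\,R,\,R)$ | heavy |

They are followed by layers $t=K,\dots,1$. Layer $t$ consists of a heavy *cap* $(0,\,4\cdot5^t,\,1)$ and then $A_{t,1},B_{t,1},A_{t,2},B_{t,2}$, where
$$A_{t,a}=\big((K+1-t)W+\sigma_{t,a},\ (4-a)5^t,\ 0\big),\qquad B_{t,a}=\big(0,\ (4-a)5^t,\ 1\big).$$
The coin $B_{t,a}$ is heavy. The profit of $A_{t,a}$ is that of $B_{t,a}$ plus a *premium* $tW+\sigma_{t,a}$. No coin uses more of row 3 than of row 2, so row 3 is irrelevant when $b_3\ge b_2$.

*The $A$-coins are safe when first.* Let $A_{t,a}$ be first at $b$, and consider an optimal packing that avoids it. If the packing also avoids $B_{t,a}$, Lemma 4 applies. Otherwise $b_3\ge1$. The cap does not fit, so $b_2<4\cdot5^t$, and the packing has no second coin from layer $t$.

If the packing has no $A$-coin, replace $B_{t,a}$ by $A_{t,a}$. If it has one, say $A_{t',a'}$ with $t'<t$, replace the pair $B_{t,a},A_{t',a'}$ by $A_{t,a},B_{t',a'}$. Either change is feasible and increases the profit, a contradiction.

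*Without a solution, the key is safe when first.* Here $b=(\alpha,R+\rho,b_3)$ with $0\le\rho<R$. Consider an optimal packing that avoids the key. By Lemma 4 we may assume that it contains $D$. Then $b_3\ge R$, and its profit is at most $p_D+g(\alpha,\rho,R)$.

The greedy runs on $(\alpha,\rho,R)$ and $(0,\rho,R)$ agree, except that the first sometimes takes $A_{t,a}$ in place of $B_{t,a}$. It does so at most once per layer. If it misses a layer, its premiums total less than $\alpha$. If it misses none, they total exactly its use of row 1. That is at most $\alpha$, with equality only if its selection sums to $\tau$. Hence
$$f(b)\le p_D+g(0,\rho,R)+\alpha-1\le p_k+f(b-c_k),$$
and the key is safe.

*With a solution, the system is not orderable.* Put $\rho=\sum_t(4-a_t)5^t$ and $b=(\alpha,R+\rho,2R)$. Since $\sum_{t'<t}3\cdot5^{t'}<5^t$, the greedy packing of the good amount $b-c_k$ consists of the coins $B_{t,a_t}$. The coin $D$ and the coins $A_{t,a_t}$ pack $b$ with profit $p_k+f(b-c_k)+1$. So the key is not safe at $b$.

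The same coins fit $b^\circ=(\alpha,R,2R)$. There the key alone is the unique optimum, because it uses up row 2 and every packing without it has profit at most $p_D$. Lemma 5 applies.

Finally, name the two intersecting sets $S,S'$ so that $S\not\subseteq S'$. Copy row 1 into the rows of $S\setminus S'$, row 2 into $S\cap S'$, and row 3 into $S'\setminus S$. Make all other rows zero. Repeated rows and zero rows affect neither property. If $S'\setminus S$ is empty, row 3 is dropped. This is the same as considering only amounts with $b_3\ge b_2$, and these include $b$ and $b^\circ$. □

### 5.2 Three positive rows

**Theorem 5** *Under the Exponential Time Hypothesis, neither canonicity nor orderability of positive systems with three rows can be decided in time $L^{o(\log L)}$.*

The idea is to make the key compete with a tail of $K+1$ *upper* coins, whose last two rows encode a selection. Taking the key instead leaves room for a family of *lower* coins. These read the selection, and make up the difference in profit unless it sums to $\tau$. The proof of Theorem 2 suggests that we will need a coin for each subset of the layers, which we can afford because $K$ is logarithmic in $n$.

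*Proof.* Put
$$\varepsilon=\tau+\sum_{t,a}\sigma_{t,a},\qquad U=\varepsilon+1,\qquad H=2^{K+1}-1,\qquad\beta=2^{K+2}.$$
Let $F(h)$ be the number obtained by reading the binary digits of $h$ in base $\beta$. Then $F$ is strictly increasing. Also $F(h)+F(h')\le F(h+h')$, with equality only when the binary addition has no carry.

For the last two rows, define the pairs
$$o_{t,a}=(N+1)^t\,(a,\ N+1-a)\quad(1\le a\le N),\qquad q_{t,a}=o_{t,a}\vee o_{t,a+1}\quad(1\le a<N).$$
A pair that dominates two different $o_{t,a}$ with the same $t$ dominates some $q_{t,a}$.

| coin | column | profit |
|---|---|---|
| wall | $(HU+1,\,1,\,1)$ | heavy |
| key $k$ | $(HU-\varepsilon,\,1,\,1)$ | $\Lambda F(H)-\theta$ |
| $J^+_{h,a}$ | $(hU+1,\ q_{t,a})$ | $\Lambda F(h)+\text{bonus}$ |
| $J_{h,a}$ | $(hU,\ q_{t,a})$ | $\Lambda F(h)$ |
| $I_{t,a}$ | $(2^tU,\ o_{t,a})$ | $\Lambda\beta^t$ |
| $E_t$ | $(2^tU,\,1,\,1)$ | $\Lambda\beta^t/2$ |
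| $I_0$ | $(U,\,2,\,2)$ | $\Lambda$ |
| $J'_{t,a}$ | $(1,\ q_{t,a}-(1,1))$ | heavy |
| $I'_{t,a}$ | $(\sigma_{t,a},\ o_{t,a})$ | $\Pi_t+\sigma_{t,a}$ |
| $I'_0$ | $(\varepsilon-\tau+1,\,1,\,1)$ | $\tau+1$ |

The order is as follows.

1. The wall and the key come first.
2. The *upper* coins follow, in layers $t=K,\dots,1$ and then $I_0$. Layer $t$ lists, for $h=2^{t+1}-1$ down to $2^t$, all $J^+_{h,a}$ and then all $J_{h,a}$. It ends with the $I_{t,a}$ and then $E_t$.
3. The *lower* coins come last, in layers $t=K,\dots,1$ and then $I'_0$. Layer $t$ lists the $J'_{t,a}$ and then the $I'_{t,a}$.

Here $\Pi_t$ is $\Gamma$ times the largest profit after lower layer $t$, and $\theta=\sum_t\Pi_t+\tau+1$. We call the bonuses and the profits of lower coins *fine* profits. Each bonus is $\Gamma$ times the largest later fine profit. If $\mu$ is the largest fine profit, we set $\Lambda=\Gamma\mu+\theta+1$.

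The *coarse* profit of an upper coin is its coefficient of $\Lambda$ in the table. Its *level* is its first entry divided by $U$, rounded down.

If a coin other than the wall is first at $b$, then $b_1\le HU<\Gamma$. A packing then has fewer than $\Gamma$ coins, and its total fine profit is less than $\Lambda-\theta$. So packings without the key are compared by coarse profit first. Their coarse profit is at most $F(\lfloor b_1/U\rfloor)$. Equality requires that the levels add up to $\lfloor b_1/U\rfloor$ without carries, and that no $E_t$ is used.

*All coins but the key are safe when first.* If a coin of upper layer $t$ is first, then $b_1<2^{t+1}U$, since $E_{t+1}$ (or the wall, for $t=K$) does not fit. For each upper coin, we show that it alone is at least as profitable as any packing that avoids it.

- If $J^+_{h,a}$ or $J_{h,a}$ is first, then $\lfloor b_1/U\rfloor=h$. Indeed, either $h+1=2^{t+1}$ or $J_{h+1,a}$ does not fit. So the coin attains the largest possible coarse profit. The bonus of $J^+_{h,a}$ covers the fine profit of any packing of later coins. If $J_{h,a}$ is first, then $b_1=hU$, so a packing with coarse profit $F(h)$ has no fine profit.
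- If $E_t$ is first, later upper coins have levels below $2^t$, and earn coarse profit at most $\beta^{t-1}$ per unit of level. Their total is less than $2^{t+1}\beta^{t-1}\le\beta^t/2$.
- If $I_{t,a}$ is first, no $J_{2^t,a'}$ fits, so no other $I_{t,a'}$ fits. A packing that avoids $I_{t,a}$ has at most one copy of $E_t$. By the preceding estimate, its coarse profit is less than $\beta^t$.
- If $I_0$ is first, later coins have no coarse profit.

If $I'_{t,a}$ is first, no $J'_{t,a'}$ fits, so no other $I'_{t,a'}$ fits, and Lemma 4 applies. The remaining coins are heavy or last.

*Without a solution, the key is safe when first.* Consider an optimal packing that avoids the key. Its coarse profit must be $F(H)$, or the key alone would beat it. Hence $b_1=HU$, the packing uses only coins $J_{h,a}$, $I_{t,a}$ and $I_0$, and its profit is exactly $\Lambda F(H)$. Their levels partition the binary digits of $H$. It suffices to find a packing of
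$$b-c_k=(\varepsilon,\ b_2-1,\ b_3-1)$$
with profit at least $\theta$.

Suppose the packing contains a $J$-coin, and take one, $J_{h,a}$, in the highest possible layer $t$. The packing then has a coin $I_{t',a_{t'}}$ for every $t'>t$. The corresponding coins $I'_{t',a_{t'}}$, together with $J'_{t,a}$, pack $b-c_k$. Since $\Gamma\ge K+1$, their profit is at least $\sum_{t'>t}\Pi_{t'}+\Gamma\Pi_t\ge\theta$.

Otherwise the packing consists of $I_0$ and one $I_{t,a_t}$ from each layer. Let $\sigma=\sum_t\sigma_{t,a_t}$, so $\sigma\ne\tau$. The coins $I'_{t,a_t}$ pack $b-c_k$ with profit $\sum_t\Pi_t+\sigma$. This suffices if $\sigma>\tau$. If $\sigma<\tau$, there is also room for $I'_0$, which adds $\tau+1$.

*With a solution, the system is not orderable.* Put
$$y_t=(2,2)+\sum_{t'\le t}o_{t',a_{t'}},\qquad b=(HU,\ y_K).$$
The coins $I_{t,a_t}$ and $I_0$ pack $b$ with profit $\Lambda F(H)$. We have
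$$2+\sum_{1\le t'<t}N(N+1)^{t'}<(N+1)^t.$$
So rounding $y_t$ down to multiples of $(N+1)^t$ gives $o_{t,a_t}$. Thus $y_t$ dominates no $q_{t,a}$, no other $o_{t,a}$, and not $2o_{t,a_t}$.

Only lower coins fit the good amount $b-c_k$. By induction, the greedy run on it reaches lower layer $t$ with $y_t-(1,1)$ in the last two rows, and takes just one coin there, namely $I'_{t,a_t}$. At the end $\varepsilon-\tau$ remains in row 1, too little for $I'_0$. Therefore $f(b-c_k)=\theta-1$, and the key is not safe at $b$.

Let $b^\circ=(HU-\varepsilon,\ y_K)$. The only coins whose first entry exceeds $b^\circ_1$ are the wall, the $J^+_{H,a}$ and the $J_{H,a}$. None of these fits $b$, so the same coins fit $b$ and $b^\circ$. At $b^\circ$ the key alone is the unique optimum, since coarse profit $F(H)$ is out of reach. Lemma 5 applies.

With $N=2^K$, the system has $n=O(4^K)$ coins, and its numbers have $O(n\log\Gamma)$ bits. It has length $L=2^{O(K)}$ and can be built in time $2^{O(K)}$. A test running in time $L^{o(\log L)}$ would solve selection in time $2^{o(K^2)}$. □

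Repeating rows and adding zero rows carries Theorem 5 to every pattern in case (b). This completes the proof of Theorem 1.

### 5.3 Many rows

Finally, we show why $d$ had to be fixed, even for positive systems.

**Theorem 6** *When $d$ is part of the input, deciding whether a positive system is canonical is coNP-complete.*

*Proof.* Take $N=2$. Use a row 0 and one pair of rows for each list. All entries not mentioned below are 1. The coins, in order, are:

1. A heavy wall with $\tau+1$ in row 0, and for each $t$ a heavy wall with $(2K,2K)$ in pair $t$.
2. The key, with $\tau$ in row 0 and profit $\sum_t\Pi_t+\tau-1$.
3. For $t=K,\dots,1$, two coins with $(K,2K)$ and $(2K,K)$ in pair $t$. The $a$th has $\sigma_{t,a}$ in row 0 and profit $\Pi_t+\sigma_{t,a}$.

Here $\Pi_1=1$, and for $t>1$, $\Pi_t$ is $\Gamma$ times the largest profit in a later list.

Suppose some coin fits but no wall does. Then at most one coin of each list fits, and it fits only once. By Lemma 4, the list coins are safe when first.

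When the key is first, it uses up row 0. It is then unsafe exactly when some packing of list coins earns at least $\sum_t\Pi_t+\tau$ while using at most $\tau$ in row 0. Such a packing is a solution of the selection problem. Conversely, at the sum of the coins of a solution no wall fits, so the key is first and is unsafe. Membership in coNP follows from Lemma 2. □
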